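\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}_c}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\spt}{spt}
\let\bar\overline

\title{A short proof of nestedness for minimizers\\ in unequal dimensional optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nenna and Pass studied measures on a convex domain which minimize a potential and interaction energy plus the cost of transport from a fixed measure in higher dimension. For non-degenerate costs, under a uniform convexity and an outward gradient assumption, they proved that every minimizer satisfies the generalized nestedness condition, and that $C^r$ data give a $C^{r-1}$ optimal map. We prove this theorem by testing minimality along one segment of plans and then writing down the potentials. The proof does not use the duality theorem, the first variation of the transport cost or semiconcavity. Another variation of the plan recovers their density bounds for congestion energies of entropy type, and hence their sufficient conditions for nestedness when the target is one dimensional.
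\end{abstract}

\tableofcontents

\section{Introduction}

Let $X\subseteq\R^m$ and $Y\subseteq\R^n$ be bounded open sets with $m>n$, and fix a probability measure $\mu\in\PP(\bar X)$. We consider the problem
\begin{equation}\label{problem}
\min\{\Tc(\mu,\nu)+\mathcal F(\nu)\;:\;\nu\in\PP(\bar Y)\},
\end{equation}
in which
\begin{equation}\label{ot}
\Tc(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int c(x,y)\,d\gamma(x,y)
\end{equation}
and $\Pi(\mu,\nu)$ denotes the set of plans with marginals $\mu$ and $\nu$. In the work of Blanchet and Carlier \cite{BC}, solutions describe Cournot--Nash equilibria: $\mu$ is the distribution of the players' types and $\nu$ that of their strategies.

When $m>n$, the Monge--Amp\`ere type equation associated with \eqref{ot} is in general non-local. It becomes local under a condition called \emph{nestedness}, due to Chiappori, McCann and Pass \cite{CMP} for $n=1$ and to McCann and Pass \cite{MP} for general $n$. The condition involves both marginals, while in \eqref{problem} one of them is unknown. Nenna and Pass \cite{NP} found assumptions under which it nevertheless holds at every minimizer. Our main concern is their nestedness theorem for targets of arbitrary dimension \cite[Theorem 15]{NP}, where $\mathcal F$ is a potential plus an interaction energy. The theorem is restated in \cite{NPnote}, and semi-discrete analogues of other results of \cite{NP} appear in \cite{AOP}, but we know of no proof besides the original one.

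That proof starts from an optimality condition for a Kantorovich potential, which it takes as known. The usual derivation of this condition relies on the duality theorem, uniqueness of the potentials and differentiation of $\nu\mapsto\Tc(\mu,\nu)$; see \cite[Theorem 3.2]{BC} and \cite[Chapter 7]{S}. Three sign arguments along $\partial Y$ follow, and semiconcavity is then used to show that the potential is differentiable.

We argue in the opposite order. The optimal plan is identified first, by a direct comparison. The potentials are then given by a formula, from which their derivatives can be read off. The boundary needs only one observation: non-degeneracy of the cost forces the outward gradient inequality to be strict. Apart from calculus, including the implicit function theorem, we use only the fact that the minimum in \eqref{ot} is attained.

Several ingredients come from earlier work, although we prove all that we use. The best reply map is from \cite{BCremarks}. Its use in this problem, the two inequalities in \eqref{squeeze} below and the appeal to the implicit function theorem are from \cite{NP}. Varying a plan towards best replies is a known device in potential games; see \cite[Theorem 3.2]{MMP} and the Frank--Wolfe step in \cite{LP}. The fact that the players' minimal cost at an equilibrium solves the dual problem is noted after \cite[Lemma 2.2]{BC}. Our contribution is the boundary observation and the shorter route through these ingredients.

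\paragraph{Main results.}
The cost is $C^2$ and non-degenerate throughout.
\begin{itemize}
\item Theorem \ref{main} is \cite[Theorem 15]{NP}. For convex $Y$, under the convexity assumption \eqref{convex} and the outward gradient assumption \eqref{outward}, it gives generalized nestedness and regularity of the optimal map. We do not need the twist condition, and $\mu$ is arbitrary.
\item Theorem \ref{congestion}, which is independent of Theorem \ref{main}, recovers the sufficient conditions for nestedness in \cite[Theorems 11 and 22]{NP}. Here $n=1$, the fixed marginal is absolutely continuous, and the free one carries a congestion energy of entropy type.
\end{itemize}
We do not revisit the results of \cite{NP} on best reply iterations, double minimization or hedonic pricing.

\paragraph{Organization of the paper.}
Section \ref{sec:ot} contains the definitions. The main theorem is proved in Section \ref{sec:interaction}, which can be read immediately after Definition \ref{def}. Section \ref{sec:complements} adds two complements, and Sections \ref{sec:bounds} and \ref{sec:congestion} treat congestion.

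\section{Nestedness in unequal dimensional transport}\label{sec:ot}

We always take $c\in C^2(\bar X\times\bar Y)$ to be \emph{non-degenerate}: the $m\times n$ matrix $D^2_{xy}c$ has rank $n$ at every point. The $c$-transforms of continuous functions $u$ on $\bar X$ and $v$ on $\bar Y$ are
\[
u^c(y)=\min_{x\in\bar X}\,[c(x,y)-u(x)],\qquad v^c(x)=\min_{y\in\bar Y}\,[c(x,y)-v(y)].
\]
We call $(u,v)$ a pair of \emph{Kantorovich potentials} if $u=v^c$, $v=u^c$, and $(u,v)$ maximizes $\int u\,d\mu+\int v\,d\nu$ among integrable pairs with $u(x)+v(y)\le c(x,y)$.

\begin{definition}[\cite{MP}, {\cite[Definition 1]{NP}}]\label{def}
\emph{Generalized nestedness} holds for $(c,\mu,\nu)$, with Kantorovich potentials $(u,v)$, if at $\nu$-almost every $y$ the function $v$ is differentiable and the two sets
\begin{align*}
\partial^cv(y)&=\{x:\ u(x)+v(y)=c(x,y)\},\\
X_=(y,Dv(y))&=\{x:\ D_yc(x,y)=Dv(y)\}
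\end{align*}
are equal.
\end{definition}

We let $x$ range over $\bar X$, so equality within $X$ follows as well. Derivatives at points of $\partial Y$ are taken relative to $\bar Y$. In \cite{NP} the definition is made when the potentials are unique up to additive constants, in which case it does not matter which pair is used.

\subsection{One dimensional targets}

This subsection is not needed for Theorem \ref{main}. For $n=1$ put
\[
X_\ge(y,k)=\{x\in X:\ \partial_yc(x,y)\ge k\},
\]
and define $X_>(y,k)$ with a strict inequality. Let $k:Y\to\R$ split the mass proportionately:
\begin{equation}\label{split}
\mu\big(X_\ge(y,k(y))\big)=\nu((-\infty,y]).
\end{equation}
As in \cite{CMP}, the triple $(c,\mu,\nu)$ is called \emph{nested} if
\begin{equation}\label{nested}
X_\ge(y_0,k(y_0))\subseteq X_>(y_1,k(y_1))
\end{equation}
for all $y_0<y_1$ in $Y$ with $\nu([y_0,y_1])>0$.

Given $y_0<y_1$, let $\kappa$ be the infimum of $\partial_yc(\cdot,y_1)$ over $X_\ge(y_0,k(y_0))$, and set
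\[
S(y_0,y_1)=X_\ge(y_1,\kappa)\setminus X_\ge(y_0,k(y_0)).
\]
The number $\mu(S(y_0,y_1))$ is the minimal mass difference $D^{min}_\mu$ of \cite{NP}. The next lemma and its proof are essentially from \cite[Theorem 3]{NP}.

\begin{lemma}\label{mass}
Suppose that $\nu$ has no atoms. If $\mu(S(y_0,y_1))<\nu([y_0,y_1])$, then \eqref{nested} holds. If \eqref{nested} holds, then $\mu(S(y_0,y_1))\le\nu([y_0,y_1])$.
\end{lemma}

\begin{proof}
Since $X_\ge(y_1,\kappa)$ contains $X_\ge(y_0,k(y_0))$, equation \eqref{split} gives
\[
\mu(S(y_0,y_1))-\nu([y_0,y_1])=\mu\big(X_\ge(y_1,\kappa)\big)-\mu\big(X_\ge(y_1,k(y_1))\big).
\]
If this is negative, then $\kappa>k(y_1)$, which implies \eqref{nested}. If \eqref{nested} holds, then $\kappa\ge k(y_1)$ and the difference is non-positive.
\end{proof}

\section{Nestedness of minimizers}

\subsection{Interaction and potential terms}\label{sec:interaction}

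Let $Y$ be convex, let $V\in C^2(\bar Y)$, and let $W\in C^2(\bar Y\times\bar Y)$ be symmetric. In \eqref{problem} take
\[
\mathcal F(\nu)=\int V\,d\nu+\frac12\iint W(y,z)\,d\nu(y)\,d\nu(z).
\]
The assumptions of \cite{NP} are that, for some $C>0$ and all $x\in X$ and $z\in Y$,
\begin{align}
D^2_{yy}\big[c(x,y)+V(y)+W(y,z)\big]&\ge C\id &&\text{for }y\in Y,\label{convex}\\
D_y\big[c(x,y)+V(y)+W(y,z)\big]\cdot\nn&\ge0 &&\text{for }y\in\partial Y,\label{outward}
\end{align}
where $\nn$ is the outward unit normal at $y$.\footnote{Corners are allowed. At a corner, $\nn$ ranges over the unit vectors with $\nn\cdot(y'-y)\le0$ for all $y'\in Y$.} By continuity, both inequalities extend to the closures of $X$ and $Y$.

\begin{theorem}\label{main}
Assume \eqref{convex} and \eqref{outward}. Let $\mu\in\PP(\bar X)$, let $\nu$ be any minimizer in \eqref{problem}, and set
\[
F(y)=V(y)+\int W(y,z)\,d\nu(z),\qquad u=(-F)^c,\qquad v=u^c.
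\]
Then $(u,v)$ is a pair of Kantorovich potentials with which generalized nestedness holds for $(c,\mu,\nu)$. The optimal plan is unique and is induced by a map $T$. If $c$, $V$ and $W$ are $C^r$ for an integer $r\ge2$, then $T$ is $C^{r-1}$ on $X$.
\end{theorem}

\begin{proof}
Consider the continuous function
\[
h(x,y)=c(x,y)+F(y)-u(x)\qquad\text{on }\bar X\times\bar Y.
\]
By the definition of $u$, we have $\min_yh(x,y)=0$ for every $x$. Integrating \eqref{convex} and \eqref{outward} against $d\nu(z)$ gives $D^2_{yy}h\ge C\id$, and $D_yh\cdot\nn\ge0$ for $y\in\partial Y$. Thus $h(x,\cdot)$ has exactly one zero $T(x)\in\bar Y$. The map $T$ is continuous, because its graph $\{h=0\}$ is compact.

\smallskip
\emph{The map.} For $y\in\partial Y$, the function $x\mapsto D_yh(x,y)\cdot\nn$ is non-negative on the open set $X$ and has gradient $D^2_{xy}c\;\nn\ne0$. It is therefore positive on $X$, which rules out a minimum of $h(x,\cdot)$ on $\partial Y$. Hence $T(X)\subseteq Y$, and $D_yh(x,T(x))=0$ on $X$ and, by continuity, on $\bar X$. As critical points of a convex function are minima, we obtain
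\begin{equation}\label{key}
h(x,y)=0\iff y=T(x)\iff D_yh(x,y)=0.
\end{equation}
The function $D_yh=D_yc+DF$ is $C^{r-1}$ and $D^2_{yy}h$ is invertible, so the implicit function theorem in $X\times Y$ shows that $T$ is $C^{r-1}$ on $X$.

\smallskip
\emph{The plan.} Let $\gamma\in\Pi(\mu,\nu)$ be optimal and let $\gamma'=(\id,T)_\#\mu$. For $0<t<1$, the plan $\gamma+t(\gamma'-\gamma)$ has first marginal $\mu$. Use its second marginal as a competitor in \eqref{problem}. Since $W$ is symmetric, expanding $\mathcal F$ gives
\[
0\le t\int\big(c(x,y)+F(y)\big)\,d(\gamma'-\gamma)+O(t^2)=-t\int h\,d\gamma+O(t^2).
\]
The equality holds because $u(x)$ has the same integral against both plans and $\int h\,d\gamma'=0$. As $h\ge0$, it follows that $h=0$ $\gamma$-almost everywhere. Thus $\gamma=\gamma'$, and $\nu=T_\#\mu$ is concentrated on $T(\bar X)$.

\smallskip
\emph{The potentials.} By definition, $v+F=\min_xh(x,\cdot)$. Let $y=T(x_0)$ with $x_0\in\bar X$. By \eqref{key}, as $y'\to y$ in $\bar Y$,
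\begin{equation}\label{squeeze}
0\le v(y')+F(y')\le h(x_0,y')=o(|y'-y|).
\end{equation}
So $v(y)=-F(y)$, and $v$ is differentiable at $y$ with $Dv(y)=-DF(y)$. Consequently
\[
\partial^cv(y)=\{x:\ h(x,y)=0\},\qquad X_=(y,Dv(y))=\{x:\ D_yh(x,y)=0\},
\]
and both sets equal $T^{-1}(y)$ by \eqref{key}.

In particular, the inequality $u(x)+v(y)\le c(x,y)$ is an equality on the graph of $T$. This gives $u=v^c$ and $\int u\,d\mu+\int v\,d\nu=\int c\,d\gamma$. Integrating the dual constraint against $\gamma$ shows that no admissible pair has a larger value. Hence $(u,v)$ is a pair of Kantorovich potentials.
\end{proof}

\subsection{Two complements}\label{sec:complements}

We keep the assumptions and notation of Theorem \ref{main}. For a one dimensional target, \eqref{key} also yields nestedness in its original sense.

\begin{corollary}
If $n=1$ and $\mu(X)=1$, then $k=-F'$ satisfies \eqref{split}, and with this $k$ the inclusion \eqref{nested} holds for all $y_0<y_1$ in $Y$.
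\end{corollary}

\begin{proof}
The function $\partial_yh(x,\cdot)$ is strictly increasing and vanishes at $T(x)$. Hence $X_\ge(y,-F'(y))=\{x\in X:T(x)\le y\}$ and $X_>(y,-F'(y))=\{x\in X:T(x)<y\}$.
\end{proof}

Independence of the choice of potentials can also be checked directly, without a uniqueness theorem and without assuming that $X$ is connected.

\begin{corollary}\label{allpairs}
If $\mu(X)=1$ and $\spt\mu=\bar X$, then generalized nestedness holds with every pair $(\tilde u,\tilde v)$ of Kantorovich potentials.
\end{corollary}

\begin{proof}
The pair has dual value $\int c\,d\gamma$. So $\tilde u(x)+\tilde v(T(x))=c(x,T(x))$ holds $\mu$-almost everywhere, and on all of $\bar X$ by continuity. For $w=\tilde v+F$, the dual constraint and Taylor's formula then give
\[
w(y)-w(T(x))\le h(x,y)\le\Lambda|y-T(x)|^2
\]
with a constant $\Lambda$. Thus $|w(y)-w(y')|\le\Lambda|y-y'|^2$ on $T(X)$. This set has full $\nu$-measure, and it is open because $DT=-(D^2_{yy}h)^{-1}D^2_{yx}c$ has rank $n$. For $y\in T(X)$ we conclude that $D\tilde v(y)=-DF(y)$, so
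\[
X_=(y,D\tilde v(y))=T^{-1}(y)\subseteq\partial^c\tilde v(y).
\]
The opposite inclusion is the first order condition at an interior minimum of $c(x,\cdot)-\tilde v$.
\end{proof}

\begin{remark}
Corollary \ref{allpairs} needs some assumption on $\mu$. If $\mu=\delta_{x_0}$, then $\nu=\delta_{y_0}$ with $y_0=T(x_0)$. The functions $\tilde u=c(\cdot,y_0)$ and $\tilde v=\tilde u^c$ are Kantorovich potentials with $\partial^c\tilde v(y_0)=\bar X$, and by non-degeneracy this is not a level set of $D_yc(\cdot,y_0)$. This is why Theorem \ref{main}, which allows any $\mu$, specifies its potentials.
\end{remark}

\subsection{Density bounds for congestion terms}\label{sec:bounds}

We now drop the assumptions of Section \ref{sec:interaction}. Let $f:[0,\infty)\to\R$ be of \emph{entropy type}: strictly convex, superlinear and $C^1$ on $(0,\infty)$, with $f'(0^+)=-\infty$. Take $\mathcal F(\nu)=\int_Yf(\bar\nu)\,dy$ if $\nu$ has a density $\bar\nu$ on $Y$, and $\mathcal F(\nu)=+\infty$ otherwise. Let $M$ be a Lipschitz constant for all the functions $c(x,\cdot)$. For $K\in\R$ put
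\[
a_K(y)=(f')^{-1}(K+M|y|),\qquad b_K(y)=(f')^{-1}(K-M|y|),
\]
and define $K_-$ and $K_+$ by $\int_Ya_{K_-}\,dy=\int_Yb_{K_+}\,dy=1$.

The bounds below are those of \cite[Proposition 8]{NP}, where they are deduced from the positivity of $\bar\nu$ and the Euler--Lagrange equation, both quoted from \cite{BC}. Moving mass towards regions of low density is the standard way to prove positivity (compare \cite[Lemma 3.7]{BC}). With $a_K$ and $b_K$ as thresholds, the same variation gives the bounds at once.

\begin{proposition}\label{bounds}
Every minimizer in \eqref{problem} satisfies $b_{K_-}\le\bar\nu\le a_{K_+}$ almost everywhere.
\end{proposition}

\begin{proof}
We claim that for $L<K$, one of the disjoint sets $A=\{\bar\nu\ge a_K\}$ and $B=\{\bar\nu\le b_L\}$ is Lebesgue null. Otherwise, let $\alpha$ and $\beta$ be the uniform probability measures on $A$ and $B$, and put $\nu_t=\nu-t\alpha+t\beta$. The functions $a_K$ and $b_L$ take their values in a compact subset of $(0,\infty)$. In particular, $d\alpha/d\nu$ is bounded.

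Let $\gamma\in\Pi(\mu,\nu)$ be optimal, let $\sigma=\frac{d\alpha}{d\nu}(y)\,\gamma$, and let $\sigma_1$ be the first marginal of $\sigma$. For small $t>0$, the measure $\gamma-t\sigma+t\,\sigma_1\otimes\beta$ belongs to $\Pi(\mu,\nu_t)$. Since $c(x,y')-c(x,y)\le M|y'|+M|y|$,
\[
\Tc(\mu,\nu_t)-\Tc(\mu,\nu)\le t\int M|y|\,d(\alpha+\beta).
\]
The increments of the convex function $f$ are monotone, so
\begin{align*}
\mathcal F(\nu_t)-\mathcal F(\nu)
&\le\int_A\big[f(a_K-\tfrac t{|A|})-f(a_K)\big]dy+\int_B\big[f(b_L+\tfrac t{|B|})-f(b_L)\big]dy\\
&=t(L-K)-t\int M|y|\,d(\alpha+\beta)+o(t).
\end{align*}
The sum of the two bounds is negative for small $t$. This contradicts minimality and proves the claim.

For $K=K_-$ the set $A$ is not null, as $\bar\nu$ and $a_{K_-}$ both have integral one. Hence $\bar\nu>b_L$ almost everywhere for each $L<K_-$, which gives the lower bound. Likewise, $B$ is not null for $L=K_+$, and letting $K\downarrow K_+$ gives the upper bound.
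\end{proof}

\subsection{Congestion with a one dimensional target}\label{sec:congestion}

The last proof used neither the dimensions nor non-degeneracy. It therefore applies also to minimizers of
\begin{equation}\label{problemmu}
\mu\mapsto\Tc(\mu,\nu)+\int_Xg(\bar\mu)\,dx,
\end{equation}
where $\nu$ is fixed and $g$ is of entropy type. Write $q(x)$ for the resulting upper bound on $\bar\mu$. The constant $M$ in $q$ is a Lipschitz constant for the functions $c(\cdot,y)$.\footnote{In \cite[Theorem 22]{NP} it is described as a Lipschitz constant in $y$. We read this as a misprint, since the bound there is also obtained by exchanging the two marginals.}

\begin{theorem}\label{congestion}
Let $n=1$. Then $(c,\mu,\nu)$ is nested in each of the following cases.
\begin{enumerate}
\item The measure $\mu$ has a density on $X$, the set $Y$ is an interval, $\nu$ minimizes \eqref{problem} with $\mathcal F$ as in Section \ref{sec:bounds}, and for all $y_0<y_1$ in $Y$,
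\[
\mu(S(y_0,y_1))<\int_{y_0}^{y_1}b_{K_-}(y)\,dy.
\]
\item The measure $\nu$ has a density on $Y$, $\mu$ minimizes \eqref{problemmu}, and for all $y_0<y_1$ in $Y$ with $\nu([y_0,y_1])>0$,
\[
\int_{S(y_0,y_1)}q(x)\,dx<\nu([y_0,y_1]).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases Proposition \ref{bounds} gives $\mu(S(y_0,y_1))<\nu([y_0,y_1])$ whenever the right side is positive. Apply Lemma \ref{mass}.
\end{proof}

The pointwise hypotheses of \cite[Theorems 11 and 22]{NP} imply these two conditions by integration.

\end{document}
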